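# Convex Penalties Select a Taut String Multiplier in a Class of State-Constrained Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a problem with free final state and one state constraint of order one. The reference control has nontangential junctions, and its value on each boundary arc is an isolated point of the control set that conserves the constraint function. The multipliers may then form an infinite-dimensional set. Under a nondegeneracy condition, we show that differentiable convex penalties and barriers which become inactive at the initial state can approach only one of them. Along every sequence of penalized extremals converging to the reference control, the multiplier estimates converge to the measure determined by a taut string. No convexity of the problem and no second-order condition are needed. Where the string follows a curved wall, and the switching function is smooth, the usual penalties replace the boundary arc by a sliding regime.

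**Keywords:** optimal control; state constraint; penalty methods; nonunique multipliers; taut string

## 1. Introduction

Every penalty or barrier method produces an estimate of the constraint multiplier. The results on the limits of these estimates fall into two groups. In finite-dimensional convex programming, suitable assumptions give convergence to a particular multiplier, which depends on the penalty [1,2]. Familiar instances are the multiplier of least norm and the analytic center. For nonlinear control problems with state constraints, general results give weak* convergence of a subsequence to some multiplier [3]. This identifies the limit only if the multiplier is unique.

Korytowski and Szymkat [4] attach a planar set $C_t$ to each instant of a boundary arc. If a single line supports $C_t$ at the origin, its slope $p(t)$ is the multiplier. Their framework also admits discrete control sets. The origin may then be a corner of $\operatorname{conv}C_t$, with a whole interval of supporting slopes, and $p$ is left undefined. We ask which of these slopes a penalty method finds.

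Under assumptions (A1)–(A3) below, the answer is the same for all differentiable convex penalties that become inactive at the initial state. The intervals of slopes form a tube, and the limit is the string pulled taut in that tube (Theorem 1). Our second purpose is to read the structure of the penalized controls from the shape of the string. Under additional smoothness assumptions, a straight string which meets the walls only at its ends, and does so transversally, preserves the boundary arc (Theorem 2). A string lying on a curved wall forces a sliding regime which is absent from the original problem (Theorem 3). The second case occurs in the first example of [4].

Consider the problem of minimizing $Q(u)=q(x(T))$ subject to

$$\dot x=f(x,u),\quad x(0)=x_0,\quad u(t)\in U,\quad g(x(t))\le0,\quad t\in[0,T].\tag{1}$$

Here $x(t)\in R^n$, the set $U$ is a compact subset of a Euclidean space, $q\in C^1$, and $g\in C^2$ is scalar. The function $f$ and its transposed state Jacobian $\partial_1f$ are continuous. We write

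$$H(\lambda,\xi,v)=\lambda^{\mathsf T}f(\xi,v),\qquad \dot g(\xi,v)=\partial g(\xi)^{\mathsf T}f(\xi,v).$$

Throughout, $u$ is a fixed admissible control, piecewise continuous and right-continuous, and $x$ is its trajectory. We assume the following.

**(A1)** The set $\{t:g(x(t))=0\}$ is a finite union of disjoint *boundary intervals* $[a,b]$ with $a<b$. If $a>0$, then $\dot g(x(a),u(a-))>0$. If $b<T$, then $\dot g(x(b),u(b))<0$. If $a=0$, then $\dot g(x_0,v)<0$ for some $v\in U$.

**(A2)** On each $[a,b[$ the control equals a constant $w$, which is an isolated point of $U$. Moreover, $\dot g(\xi,w)=0$ for all $\xi$ in a neighborhood of $x([a,b])$.

These are the verifiability conditions of [4] for an isolated boundary value, with two additions: the last sentence of (A1), and the validity of (A2) on both sides of the boundary. The value $w$ describes an idle mode, such as a closed valve when the content of a tank is bounded, or an engine switched off when an orbital element is bounded.

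## 2. The Tube of Multipliers

The adjoint function $\psi$ of [4] is right-continuous and satisfies

$$\dot\psi=-\partial_1f(x,u)\psi,\qquad\psi(T)=\partial q(x(T)).\tag{2}$$

On a boundary interval put

$$\gamma(t,v)=\dot g(x(t),v),\qquad h(t,v)=\psi(t)^{\mathsf T}\big(f(x(t),v)-f(x(t),w)\big).$$

The only jumps of $\psi$ occur at the entry points $a>0$, where

$$\psi(a-)=\psi(a)-\frac{h(a,u(a-))}{\gamma(a,u(a-))}\,\partial g(x(a)).\tag{3}$$

The set $C_t$ consists of the points $(\gamma(t,v),h(t,v))$, $v\in U$. Let $V=U\setminus\{w\}$, which is compact. Our last standing assumption says that any other tangential control value is strictly worse than $w$.

**(A3)** If $t\in[a,b]$, $v\in V$ and $\gamma(t,v)=0$, then $h(t,v)>0$.

Define the lower and upper *walls*

$$l(t)=\sup_{\gamma(t,v)<0}\frac{h(t,v)}{\gamma(t,v)},\qquad r(t)=\inf_{\gamma(t,v)>0}\frac{h(t,v)}{\gamma(t,v)},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. For every real $p$,

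$$l(t)\le p\le r(t)\iff h(t,v)\ge p\,\gamma(t,v)\quad\forall v\in U.\tag{4}$$

By (A3) and compactness, for every $M>0$ there is an $\eta>0$ such that $h>M\eta$ wherever $|\gamma|\le\eta$ in $[a,b]\times V$. Only quotients with $|\gamma|>\eta$ therefore contribute to $\min\{r,M\}$ and $\max\{l,-M\}$, and these two functions are Lipschitz. In particular, the walls are continuous as extended real functions, and their finite values are attained.

A *multiplier* of $u$ is a finite nonnegative measure $\mu$, carried by the boundary intervals and without an atom at $0$, such that $u(t)$ minimizes $H(\lambda(t),x(t),\cdot)$ over $U$ for almost every $t$, where

$$\lambda(t)=\partial q(x(T))+\int_t^T\partial_1f(x,u)\lambda\,ds+\int_{]t,T]}\partial g(x)\,d\mu.\tag{5}$$

The minimum condition then holds also for the one-sided limits of $(\lambda,u)$ at every point.

**Lemma 1.** *Let $\mu$ be a multiplier, and put $p(t)=-\mu(]t,b])$ on each boundary interval. Then $\lambda=\psi-p\,\partial g(x)$ on these intervals, and $\lambda=\psi$ elsewhere. Moreover:*

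(i) *$l\le p\le r$ on $[a,b[$,*

(ii) *if $a>0$, then $p(a)=r(a)$ and $\mu(\{a\})=0$,*

(iii) *if $b<T$, then $p(b-)=l(b)=0$.*

*Conversely, if $u$ has a multiplier, then every choice of nonpositive, nondecreasing, right-continuous real functions $p$ on the intervals $[a,b[$, satisfying (i) and $p(a)=r(a)$ for $a>0$, defines a multiplier.*

**Proof.** Differentiating the identity $\dot g(\xi,w)=0$ in $\xi$ gives

$$\frac d{dt}\partial g(x(t))=-\partial_1f(x(t),w)\,\partial g(x(t)),\qquad t\in[a,b].\tag{6}$$

We proceed backward through the boundary intervals, and so may assume $\lambda(b)=\psi(b)$. By (5) and (6), $\lambda=\psi-p\,\partial g(x)$ on $[a,b]$. The minimum condition and (4) give (i).

If $b<T$, put $v=u(b)$. The minimum condition on the two sides of $b$ yields
$$0\ge h(b,v)\ge p(b-)\gamma(b,v)\ge0.$$
Hence $p(b-)=h(b,v)=0$, and (iii) follows with the help of (i).

If $a>0$, put $v=u(a-)$. The minimum condition to the left of $a$, together with (i), gives
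$$\frac{h(a,v)}{\gamma(a,v)}\le p(a)-\mu(\{a\})\le p(a)\le r(a)\le\frac{h(a,v)}{\gamma(a,v)}.$$
This proves (ii). By (3), it also shows that $\lambda(a-)=\psi(a-)$, which completes the induction.

For the converse, define $\mu$ by $\mu(]t,b])=-p(t)$ and $\mu(\{a\})=0$. The same computation shows that the solution of (5) is unchanged outside the boundary intervals. Inside them, the minimum condition follows from (4). □

Thus, wherever one such function increases strictly between the walls, there is an infinite-dimensional family of multipliers. Some of them have atoms, and others have singular continuous parts.

## 3. The Taut String and the Two-Spike Condition

A continuous function $p:[a,b]\to R$ with $l\le p\le r$ is called a *taut string* if:

**(S1)** it is concave on every interval where $p<r$, and convex on every interval where $p>l$;

**(S2)** $p(b)=\min\{0,r(b)\}$, and $p(a)=r(a)$ if $a>0$;

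**(S3)** in the case $a=0$, we have $p\le p(0)$ near $0$ if $p(0)<r(0)$, and $p\ge p(0)$ near $0$ if $p(0)>l(0)$.

Denote $\Omega=\{t\in\,]a,b[\,:l(t)<r(t)\}$.

**Lemma 2.** *Assume that $l\le r$ on $[a,b]$ and $l(b)\le0$. Then there is exactly one taut string $p_*$. It is absolutely continuous on $[a,b]$ and of class $C^1$ in $\Omega$.*

**Proof.** Minimize $\int_a^b\dot p^2dt$ over the $H^1$ functions satisfying $l\le p\le r$ and (S2). This set is closed and convex. It is also nonempty, because an affine function with the required end values remains Lipschitz when truncated by the walls. Hence a minimizer $p$ exists.

Where $p<r$, small nonnegative perturbations $\varphi$ with compact support are allowed. They give $\int\dot p\dot\varphi\,dt\ge0$, which is concavity. If $a=0$ and $p(0)<r(0)$, the choice $\varphi(t)=(1-t/\tau)_+$ gives $p(\tau)\le p(0)$ for small $\tau$. Nonpositive perturbations yield the other halves of (S1) and (S3).

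Let $p$ and $\tilde p$ be taut strings, and suppose that $d=p-\tilde p$ is positive somewhere. Take a component of $\{d>0\}$, with ends $t_0<t_1$. There $p>l$ and $\tilde p<r$, so $d$ is convex. As $d(t_1)=0$, we must have $d(t_0)>0$, which forces $t_0=a=0$. Then (S3) gives $d\ge d(0)$ near $0$. This is impossible for a convex function with $d(t_1)<d(0)$.

Finally, let $t\in\Omega$. If $p_*(t)$ lies strictly between the walls, then $p_*$ is affine near $t$. If $p_*(t)=r(t)$, then $p_*$ is convex near $t$ and is touched from above at $t$ by a $C^1$ function $h(\cdot,v)/\gamma(\cdot,v)$. It is therefore differentiable at $t$. The lower wall is treated symmetrically. Differentiable convex or concave functions are of class $C^1$. □

Let $\bar l$ and $\bar r$ coincide with $l$ and $r$, except that $\bar r(b)=\min\{0,r(b)\}$, and $\bar l(a)=r(a)$ if $a>0$.

**Lemma 3.** *Under the assumptions of Lemma 2, the string $p_*$ is nondecreasing if and only if*

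$$\bar l(t_1)\le\bar r(t_2)\quad\text{for all }a\le t_1\le t_2\le b.\tag{7}$$

**Proof.** Necessity follows from $\bar l\le p_*\le\bar r$. Suppose now that $p_*$ is not nondecreasing. Among the pairs $t_1<t_2$ maximizing $p_*(t_1)-p_*(t_2)$, choose one with the least $t_2-t_1$. Then $t_1$ is a local maximum point, and $p_*$ is not constant near it. By (S1)–(S3), $p_*(t_1)=\bar l(t_1)$. In the same way $p_*(t_2)=\bar r(t_2)$, and (7) fails. □

Condition (7) is the two-spike inequality (20) of [4], supplemented with end conditions. It is thus equivalent to the monotonicity of a single function, even when the supporting lines are not unique.

If $u$ has a multiplier, Lemma 1 implies both (7) and the assumptions of Lemma 2. By the converse part of Lemma 1, the strings then define a multiplier $\mu_*$. It has density $\dot p_*$ on each boundary interval. Its only possible atom is at $T$, with mass $-p_*(T)$, when $b=T$. We denote the corresponding solution of (5) by $\lambda_*$.

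## 4. The Limit of the Multiplier Estimates

For $j=1,2,\dots$, let $\Phi_j$ be a convex nondecreasing $C^1$ function on an open interval containing $]-\infty,0[$. We assume only that

$$\Phi_j'(s)\to0\quad\text{for every }s<0.\tag{8}$$

The $j$th penalized problem is to minimize $Q+\int_0^T\Phi_j(g(x))\,dt$ with the state constraint removed. We admit relaxed controls, that is, measurable families $\alpha(t)$ of probability measures on $U$. Ordinary controls are the families of Dirac measures.

An *extremal* of this problem is a triple $(\alpha_j,x_j,\lambda_j)$ such that $g(x_j)$ stays in the domain of $\Phi_j$,

$$\dot x_j=\int_Uf(x_j,v)\,d\alpha_j,\qquad\dot\lambda_j=-A_j\lambda_j-\nu_j\,\partial g(x_j),\qquad\lambda_j(T)=\partial q(x_j(T)),\tag{9}$$

and $\alpha_j(t)$ is carried by the minimizers of $H(\lambda_j(t),x_j(t),\cdot)$ for almost every $t$. Here $A_j=\int_U\partial_1f(x_j,v)\,d\alpha_j$, and

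$$\nu_j(t)=\Phi_j'(g(x_j(t)))$$

is the *multiplier estimate*. We say that the extremals *converge to $u$* if

$$x_j\to x\ \text{uniformly},\qquad\int_0^T\!\!\int_U|v-u(t)|\,d\alpha_j\,dt\to0,\qquad\nu_j(0)\to0.\tag{10}$$

When $x_j(0)=x_0$, the last condition is automatic if $g(x_0)<0$ or if $\Phi_j'(0)=0$. The proofs of our theorems use the initial condition only through (10). The following standard fact supplies convergent sequences.

**Lemma 4.** *Assume that $u$ is the only minimizer of $Q$ among the admissible relaxed controls whose trajectories stay within a distance $\rho>0$ of $x$. Let the $\Phi_j$ be finite on $R$, vanish for $s\le0$, and tend to infinity for $s>0$. Then the penalized problems have relaxed minimizers in this closed neighborhood of $x$. Any sequence of minimizers in this neighborhood, over relaxed or over ordinary controls, consists of extremals for large $j$ and converges to $u$.*

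**Proof.** The relaxed controls in question form a weak* compact set, on which the trajectory depends continuously on the control [5]. This gives existence. The penalized cost of a minimizer is at most $Q(u)$. Every cluster point is therefore admissible with cost at most $Q(u)$, and so equals $u$. This gives (10). For large $j$ the restriction to the neighborhood is inactive, and the minimum principle applies. □

From now on, a sequence of extremals converging to $u$ is fixed. Put $m_j(t)=\int_t^T\nu_j\,ds$ and $M_j=m_j(0)$.

**Lemma 5.** *The sequence $M_j$ is bounded. If $\nu_jdt\to\mu$ weakly\* along a subsequence, then $\mu$ restricted to $]0,T]$ is a multiplier. Along this subsequence, with $m(t)=\mu(]t,T])$ and $\lambda$ given by (5),*

$$\lambda_j-\lambda=(m_j-m)\,\partial g(x)+o(1)\quad\text{uniformly on }[0,T].\tag{11}$$

**Proof.** Suppose first that $\nu_jdt\to\mu$. By (8), $\mu$ is carried by the boundary intervals. Also, $m_j\to m$ boundedly and almost everywhere. The function $\chi_j=\lambda_j-m_j\partial g(x_j)$ satisfies
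$$\dot\chi_j=-A_j\big(\chi_j+m_j\partial g(x_j)\big)-m_j\,\partial^2g(x_j)\dot x_j,\qquad\chi_j(T)=\partial q(x_j(T)).$$
By (10), the coefficients of this linear equation converge in $L^1$. The limit equation is solved by $\lambda-m\,\partial g(x)$, so Gronwall's inequality gives (11). Along a further subsequence, for almost every $t$ there are minimizers of $H(\lambda_j(t),x_j(t),\cdot)$ tending to $u(t)$. The minimum condition therefore passes to the limit.

Suppose now that $M_j\to\infty$ along a subsequence. Apply the same argument to $\lambda_j/M_j$ and $\nu_j/M_j$. We obtain a probability measure $\mu$ for which the minimum condition holds with $\partial q$ replaced by zero in (5).

If $\lambda(b)=0$ and $a>0$, then $\lambda(a-)=\mu([a,b])\,\partial g(x(a))$ by (6). Comparing $u(a-)$ with $w$ gives $\mu([a,b])=0$. By backward induction, $\mu$ is carried by a boundary interval $[0,b]$, on which $\lambda=m\,\partial g(x)$. Comparing $w$ with the inward value from (A1) gives $m(0)=0$. Thus $\mu$ is the unit mass at $0$, and $\lambda=0$.

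Choose $t_j$ with $m_j(t_j)=M_j/2$. Then $t_j\to0$, and on $[0,t_j]$ we have
$$\lambda_j/M_j=(m_j/M_j)\,\partial g(x_0)+o(1),\qquad m_j/M_j\ge\tfrac12.$$
By (A1), for large $j$ every minimizer $v$ of the Hamiltonian on $[0,t_j]$ satisfies $\dot g(x_j,v)<0$. Hence $\nu_j$ is nonincreasing there, and $M_j/2\le t_j\nu_j(0)\to0$. This is a contradiction. □

Take a subsequence as in Lemma 5. On a boundary interval, put $p_j=m(b)-m_j$ and $p=m(b)-m$. Then $\dot p_j=\nu_j$, and Lemma 1 with (11) gives

$$\lambda_j=\psi-p_j\,\partial g(x)+o(1)\quad\text{uniformly on }[a,b].\tag{12}$$

The next lemma explains why the form of the penalty does not matter: only the monotonicity of $\Phi_j'$ enters.

**Lemma 6.** *For every $\delta>0$ and all sufficiently large $j$, the function $p_j$ is concave on every subinterval of $[a,b]$ where $p_j\le r-\delta$, and convex on every subinterval where $p_j\ge l+\delta$.*

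**Proof.** We claim that for large $j$, whenever $p_j(t)\le r(t)-\delta$, every minimizer $v$ of $H(\lambda_j(t),x_j(t),\cdot)$ satisfies $\dot g(x_j(t),v)\le0$.

Otherwise there is a sequence of counterexamples with $t_j\to t$, $v_j\to v$ and $p_j(t_j)\to c\le r(t)-\delta$. By (A2), $v_j\ne w$, and so $v\in V$. Comparing $v_j$ with $w$ and using (12), we get
$$h(t,v)\le c\,\gamma(t,v),\qquad\gamma(t,v)\ge0.$$
Assumption (A3) excludes $\gamma(t,v)=0$. Hence $r(t)\le c$, a contradiction.

On the intervals in question, $g(x_j)$ is therefore nonincreasing, and so is $\dot p_j=\Phi_j'(g(x_j))$. The second assertion is proved symmetrically. □

**Theorem 1 (main result).** *Assume (A1)–(A3). Let $\Phi_j$ be convex nondecreasing $C^1$ penalties satisfying (8), and let extremals of the penalized problems converge to $u$ in the sense of (10). Then $u$ has a multiplier, and for the whole sequence:*

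(i) *$\nu_jdt\to\mu_*$ weakly\* on $[0,T]$,*

(ii) *$\lambda_j\to\lambda_*$ uniformly on compact subsets of $[0,T[$,*

(iii) *on every boundary interval, $\nu_j\to\dot p_*$ uniformly on compact subsets of $\Omega$.*

*In particular, the limit does not depend on the penalties.*

**Proof.** By Lemma 5, a multiplier exists, and (i) will follow if every weak* cluster point $\mu$ equals $\mu_*$. Fix a boundary interval and define $p_j$ and $p$ as above. We show that $p$ is its taut string.

*Step 1: jumps.* We claim that

$$p(s-)=\min\{p(s),r(s)\}\quad\text{for }a<s\le b,\tag{13}$$

where $p(b)=0$. For $s=b<T$ this follows from Lemma 1, as does the inequality $\le$ in all cases. In the remaining cases, suppose that
$$p(s-)<c<\min\{p(s),r(s)\}.$$
Choose $\delta>0$ such that $s-2\delta>a$ and $r\ge c+\delta$ at the points of $[a,b]$ within $2\delta$ of $s$.

There are $t_j\to s$ in $[a,b]$ with $p_j(t_j)=c$; for $s=T$ we use $p_j(T)=0$. By Lemma 6, $p_j$ is concave on $[s-2\delta,t_j]$. Its slope on $[s-\delta,t_j]$ is then at most $M_j/\delta$. For fixed $t\in\,]s-\delta,s[$ and large $j$, this gives
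$$c-p_j(t)\le M_j(t_j-t)/\delta.$$
Letting $j\to\infty$, and then $t\to s-$ through continuity points of $p$, we obtain $c\le p(s-)$. This contradiction proves (13).

Thus $p$ is continuous on $[a,b[$. After replacing $p(b)$ by $p(b-)$, it is continuous on $[a,b]$, lies between the walls, and satisfies (S2).

*Step 2: shape.* The monotone functions $p_j$ converge to the continuous function $p$ locally uniformly in $]a,b[$. Lemma 6 therefore gives (S1).

*Step 3: the initial point.* Let $a=0$. Then $p_j(0)\to c_0=p(0)-\mu(\{0\})$. If $c_0\ge r(0)$, then $\mu(\{0\})=0$ and $p(0)=r(0)$.

If $c_0<r(0)$, choose $c>c_0$ and $\delta\in\,]0,b[$ with $r\ge c+\delta$ on $[0,\delta]$. For large $j$, as long as $p_j\le c$ in this interval, concavity gives
$$p_j(t)\le p_j(0)+\delta\nu_j(0)<c.$$
The estimate thus persists on all of $[0,\delta]$. Since $\nu_j(0)\to0$, we get $\mu([0,\delta[)=0$.

In both cases there is no atom at $0$, and the first half of (S3) holds. The second half follows from the monotonicity of $p$.

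*Step 4: conclusion.* By Lemma 2, $p=p_*$ on every boundary interval, which proves (i). Since $\mu_*$ has no atoms in $[0,T[$, the functions $m_j$ converge locally uniformly there, and (11) gives (ii).

By Lemma 6, every point of $\Omega$ has a neighborhood on which the $p_j$ are, for large $j$, all convex or all concave. If differentiable convex functions on an open interval converge to a differentiable function, their derivatives converge locally uniformly ([6], Theorem 25.7). Together with Lemma 2, this proves (iii). □

We call the penalties *scaled* if $\Phi_j(s)=\varepsilon_j\Phi(s/\varepsilon_j)$, where $\varepsilon_j\to0+$ and $\Phi'$ is a $C^1$ diffeomorphism of $\{\Phi'>0\}$ onto $]0,\infty[$. Denote its inverse by $\Gamma$. For the quadratic penalty, the exponential penalty and the logarithmic barrier, $\Gamma(\nu)$ equals $\nu$, $\ln\nu$ and $-1/\nu$, respectively. Theorem 1(iii) gives the profile of the constraint violation, or of the slack.

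**Corollary 1.** *If the penalties in Theorem 1 are scaled, then $g(x_j)/\varepsilon_j\to\Gamma(\dot p_*)$ locally uniformly in $\{t\in\Omega:\dot p_*(t)>0\}$.*

## 5. Example 1

In both cases below $U=\{-1,0,1\}$, $y(0)=0$, and the constraint is $y\le0$. Time and running cost are regarded as additional state variables. The cost is positive for every admissible relaxed control other than $u=0$, which is therefore the unique optimum.

**Example 1a.** Let
$$\dot y=u,\qquad Q=\int_0^2(u^2-2ty)\,dt.$$
Then $\gamma(t,v)=v$ and $h(t,v)=v^2+(t^2-4)v$. Assumptions (A1)–(A3) hold, with $l=t^2-5$ and $r=t^2-3$. The middle of the tube gives the obvious multiplier $2t\,dt$. The taut string, however, is
$$p_*(t)=\begin{cases}t^2-3,&0\le t\le1,\\2t-4,&1\le t\le2.\end{cases}$$
All estimates covered by Theorem 1 therefore tend to $\min\{2t,2\}$.

For the penalty $s_+^2/(2\varepsilon)$ with $\varepsilon<\frac12$, this can be checked directly. Give the value $1$ the weight $2\varepsilon$ on $[0,1]$, and put all remaining weight on $0$. The resulting relaxed control is extremal, and $y=\varepsilon\min\{2t,2\}$.

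**Example 1b.** The conservation of $g$ in (A2) cannot be weakened to invariance of the boundary. Let
$$\dot y=y+u,\qquad T=\ln2,\qquad Q=\int_0^Tu^2dt-\tfrac34y(T),$$
and take $\Phi_j'(s)=js_+^k$ with $k=1$ or $k=2$. Let $z$ be the adjoint of $y$ multiplied by $-e^t$. Then $\dot z=e^t\nu_j$ and $z(T)=\frac32$. The Hamiltonian is minimized by $1$ if $z>e^t$, and by $0$ if $|z|<e^t$.

Apply the value $1$ on $[0,\tau[$ and $0$ afterwards. Then $\nu_j\le Ke^{kt}$, with equality for $t\ge\tau$, where $K=j(1-e^{-\tau})^k$. The switching condition $z(\tau)=e^\tau$ reads
$$K\,\frac{2^{k+1}-e^{(k+1)\tau}}{k+1}=\frac32-e^\tau.$$
It has a root $\tau_j\in\,]0,\ln\frac32[$. The corresponding $K_j$ are bounded, so $\tau_j\to0$ and $K_j\to(k+1)/(2^{k+2}-2)$.

For both exponents, $\nu_j<1$ when $j$ is large. Hence $z-e^t$ is strictly decreasing, while $z>0$, and the controls are extremal. They converge to $u=0$. The estimates tend to $\frac13e^t$ for $k=1$, but to $\frac3{14}e^{2t}$ for $k=2$.

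## 6. The Switching Structure of Penalized Extremals

We keep the assumptions of Theorem 1 and fix a boundary interval. Define the switching function
$$S(\lambda,\xi)=\min_{v\in V}H(\lambda,\xi,v)-H(\lambda,\xi,w).$$
If $U$ is finite, $S$ is as smooth as $f$ wherever the minimizer in $V$ is unique. Put $\sigma_j=S(\lambda_j,x_j)$ and $\sigma_*=S(\lambda_*,x)$, and let $\beta_j(t)$ be the mass which $\alpha_j(t)$ gives to $V$. Almost everywhere, $\beta_j=0$ if $\sigma_j>0$, and $\beta_j=1$ if $\sigma_j<0$. By (10), $\int_a^b\beta_jdt\to0$.

Where $S$ is of class $C^1$, its gradient equals the gradient of $H(\cdot,\cdot,v)-H(\cdot,\cdot,w)$ for every minimizer $v\in V$. There (9) becomes
$$\dot x_j=f(x_j,w)+\beta_j\partial_1S,\qquad\dot\lambda_j=-\partial_1f(x_j,w)\lambda_j-\beta_j\partial_2S-\nu_j\partial g(x_j).$$
Near the boundary arc it follows that

$$\dot\sigma_j=P(\lambda_j,x_j)-\nu_jG(\lambda_j,x_j),\qquad\frac d{dt}g(x_j)=\beta_jG(\lambda_j,x_j),\tag{14}$$

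where
$$P=\partial_2S^{\mathsf T}f(\xi,w)-\partial_1S^{\mathsf T}\partial_1f(\xi,w)\lambda,\qquad G=\partial g(\xi)^{\mathsf T}\partial_1S.$$
Note that $G=\dot g(\xi,v)$ for every minimizer $v\in V$. On $]a,b[$ the same equations hold for $(\lambda_*,x)$, with $\beta=0$ and $\nu=\dot p_*$. We write $P_*$ and $G_*$ for the values along $(\lambda_*,x)$.

**Theorem 2.** *Let the assumptions of Theorem 1 hold, and let $l<r$ on $]a,b[$.*

(i) *Suppose that $p_*$ is not affine and that the $\alpha_j$ are piecewise continuous ordinary controls. Then the number of their switchings between $w$ and $V$ in $[a,b]$ tends to infinity.*

(ii) *Suppose that $0<a<b<T$ and $l<p_*<r$ on $]a,b[$. Let $S$ be of class $C^1$ near the points $(\lambda_*(t),x(t))$, $t=a,b$, and let $\dot\sigma_*(a+)$ and $\dot\sigma_*(b-)$ be nonzero. Then there are $\delta>0$, $a_j\to a$ and $b_j\to b$ such that for large $j$, almost everywhere, $\beta_j=0$ on $[a_j,b_j]$ and $\beta_j=1$ on the rest of $[a-\delta,b+\delta]$.*

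**Proof.** (i) Suppose that the number of switchings is bounded along a subsequence. The intervals on which the control differs from $w$ have total length tending to zero. Along a further subsequence they shrink to finitely many points. On any compact subinterval of $]a,b[$ avoiding these points, $\nu_j$ is constant for large $j$ by (A2). Hence $\dot p_*$ is piecewise constant. It is continuous by Lemma 2, so $p_*$ is affine, a contradiction.

(ii) By (S1), $p_*$ is affine; denote its slope by $k$. By (A3), $\sigma_*>0$ on $]a,b[$. Thus $\sigma_j>0$ on $[a+\delta,b-\delta]$ for any fixed small $\delta$ and large $j$.

The function $\lambda_*$ is continuous at $a$, so both $u(a-)$ and $w$ minimize the Hamiltonian there. Hence
$$\sigma_*(a)=0,\qquad G_*(a)>0,\qquad P_*(a)-kG_*(a)=\dot\sigma_*(a+)>0.$$
For small $\delta$ and large $j$, (14) shows that $\nu_j$ is nondecreasing on $[a-\delta,a+\delta]$. On this interval $\nu_j\le\nu_j(a+\delta)=k+o(1)$, and therefore
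$$\dot\sigma_j\ge P_*-kG_*+o(1)>0.$$

Near $b$ we have $G_*<0$. There $\nu_j\le\nu_j(b-\delta)=k+o(1)$, and so $\dot\sigma_j\le P_*-kG_*+o(1)<0$. Thus $\sigma_j$ has at most one zero near each end. By (10), these zeros exist and tend to $a$ and $b$. □

Now let $I\subset\Omega$ be an open interval on which $p_*$ coincides with one of the walls. Assume that $f(\cdot,w)$ is of class $C^2$, and that $S$ is of class $C^2$ near $\{(\lambda_*(t),x(t)):t\in I\}$. On $I$ we have $\sigma_*=0$, with $G_*>0$ for the upper wall and $G_*<0$ for the lower one. By (14), $\dot p_*=P_*/G_*$, so $p_*\in C^2(I)$. If, in addition, $\ddot p_*$ vanishes nowhere in $I$, we call $I$ a *curved contact interval*. In that case (S1) gives $G_*\ddot p_*>0$. Also $\dot p_*>0$, since $\dot p_*$ is nonnegative and strictly monotone on an open interval.

**Theorem 3.** *Let the assumptions of Theorem 1 hold, and let $J$ be a nondegenerate compact subinterval of a curved contact interval $I$.*

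(i) *For large $j$, the control $\alpha_j$ is not a piecewise continuous ordinary control on $J$.*

(ii) *If the penalties are scaled, then $\sigma_j=0$ on $J$ for large $j$, and*

$$\frac{\beta_j}{\varepsilon_j}\to\frac{\Gamma'(\dot p_*)\,\ddot p_*}{G_*}>0\quad\text{in }L^\infty(J).\tag{15}$$

*In particular, for large $j$ we then have $0<\beta_j<1$ almost everywhere in $J$, and $\alpha_j$ is a sliding regime.*

**Proof.** Choose a compact interval $J'\subset I$ extending $J$ by a length $d>0$ on each side. Wherever $\nu_j$ is absolutely continuous, differentiation of (14) gives
$$\ddot\sigma_j=B_0(\lambda_j,x_j,\nu_j)+\beta_jB_1(\lambda_j,x_j,\nu_j)-\dot\nu_jG(\lambda_j,x_j),$$
with continuous functions $B_0$ and $B_1$ independent of $j$. Applied to the limit, this formula gives $B_0(\lambda_*,x,\dot p_*)=G_*\ddot p_*$. By Theorem 1, uniformly on $J'$,

$$\ddot\sigma_j=G_*\ddot p_*+o(1)+\beta_jO(1)-\dot\nu_jG(\lambda_j,x_j).\tag{16}$$

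(i) On an interval where $\beta_j=0$, the estimate $\nu_j$ is constant. By (16), there is a $\kappa>0$ such that, for large $j$, $\ddot\sigma_j\ge\kappa$ on every such subinterval of $J'$.

Suppose that $\sigma_j(t_0)>0$ for some $t_0\in J$. Move to the right from $t_0$ if $\dot\sigma_j(t_0)\ge0$, and to the left otherwise. By convexity, $\sigma_j$ stays positive and exceeds $\kappa d^2/2$ at the end of $J'$. This is impossible for large $j$, because $\sigma_j\to0$ uniformly. Hence $\sigma_j\le0$ on $J$.

If $\beta_j$ vanished on a subinterval of $J$, the minimum condition would give $\sigma_j=0$ there, contrary to $\ddot\sigma_j\ge\kappa$. As $w$ is isolated, a piecewise continuous ordinary control would thus have $\beta_j=1$ almost everywhere in $J$. This contradicts (10).

(ii) For large $j$, we have $\nu_j>0$ and $g(x_j)=\varepsilon_j\Gamma(\nu_j)$ on $J'$. So $\nu_j$ is absolutely continuous, and $\dot\nu_j=\beta_jG/(\varepsilon_j\Gamma'(\nu_j))$. Formula (16) becomes

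$$\ddot\sigma_j=G_*\ddot p_*+o(1)-\frac{\beta_j}{\varepsilon_j}\left(\frac{G_*^2}{\Gamma'(\dot p_*)}+o(1)\right).\tag{17}$$

Where $\sigma_j<0$ we have $\beta_j=1$, and so $\ddot\sigma_j\le-\kappa$ for large $j$. The argument of part (i), applied to $-\sigma_j$, shows that $\sigma_j\ge0$ on $J$. Thus $\sigma_j=0$ on $J$, and (17) yields (15). □

Combining this theorem with Lemma 4 gives a nonexistence result.

**Corollary 2.** *Assume (A1)–(A3) and the hypotheses of Lemma 4, with scaled penalties. If there is a curved contact interval, then for large $j$ the penalized cost has no minimizer among the measurable ordinary controls whose trajectories stay within $\rho$ of $x$.*

In Example 1a, the interval $]0,1[$ is a curved contact interval and $\rho$ is arbitrary. The constrained problem is solved by a constant control, but for large $j$ none of these penalized problems has an ordinary solution.

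## 7. Example 2: The Three-Valued System of Korytowski and Szymkat

The first example of [4] concerns the system
$$\dot x_1=2-\tfrac12x_1+(x_1-2)x_2+k_1u(k_2-u),\qquad\dot x_2=u,$$
with $U=\{-1,0,1\}$, the constraint $x_2\le1$, and $k_1=0.125$, $k_2=1.025$. The optimal control computed there has a boundary interval with $a\approx1.4946$ and $b\approx3.1367<T$, on which $\psi_1<0$. We take these numerical findings as given. Since the trajectory also touches the boundary at $t=0$, we restrict all extremals to an interval $[\tau,T]$ with $\tau$ slightly less than $a$. Assumptions (A1)–(A3) then hold with $w=0$.

On $[a,b]$ we have $\dot\psi_1=-\frac12\psi_1$ and $\dot\psi_2=(2-x_1)\psi_1$, and the product $x_1\psi_1$ is constant. Hence $\ddot\psi_2=-\psi_1$. The walls are
$$l=\psi_2+k_1(k_2+1)\psi_1,\qquad r=\psi_2+k_1(k_2-1)\psi_1,$$
and both are strictly convex. The string runs from $(a,r(a))$ to $(b,l(b))$. The tangent to $r$ at $t_1$ passes through the latter point if
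$$\int_{t_1}^b(b-s)\,\ddot r(s)\,ds=r(b)-l(b).$$
With $d=(b-t_1)/2$, this equation reads
$$1+(d-1)e^d=\frac{2k_1}{4-k_1(k_2-1)}.$$
Its positive root is $d\approx0.3177$, which gives $t_1\approx2.501>a$. By the convexity of the walls, the tangent lies strictly between them on $]t_1,b[$. The function equal to $r$ on $[a,t_1]$ and to this tangent on $[t_1,b]$ therefore satisfies (S1) and (S2), and is $p_*$.

Thus $]a,t_1[$ is a curved contact interval. For every scaled penalty, extremals converging to this control eventually slide between the values $0$ and $1$ on each compact part of $]a,t_1[$, and equal $0$ on each compact part of $]t_1,b[$. The sliding regime occupies about 61% of the boundary interval. The instant $t_1$ is the same for all these penalties, although the optimal control of the original problem does not change there.

## 8. Relations to Earlier Results

The adjoint function (2)–(3), the sets $C_t$ and the two-spike inequality are due to Korytowski and Szymkat [4]. Lemma 1 restates in their terms the known passage between measure multipliers and multipliers of Gamkrelidze type, together with the classical junction conditions (see [7,8]). Lemma 4 and the limit passage in Lemma 5 are standard. Malisani [3] proves subsequential convergence for logarithmic barriers in control affine problems, allowing several constraints and end conditions. Theorem 1 concerns a more special constraint structure. Within it, the theorem gives convergence of the whole sequence, identifies the limit, and yields locally uniform convergence of the densities wherever the walls are apart.

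Taut strings have a long history in production planning, where it is known that one string minimizes all convex functionals of the slope [9,10]. They also solve the one-dimensional total variation denoising problem [11,12], and the variational construction in Lemma 2 is the one used there. With the quadratic penalty, Example 1a is essentially a rescaled problem of that kind.

These facts suggest a heuristic explanation of Theorem 1. By analogy with convex programming [1,2], a scaled penalty should select the multiplier minimizing the integral of the conjugate function $\Phi^*$ of its density. Under (A2), the multipliers fill a tube, so this minimizer should not depend on $\Phi$. Our proof does not use duality. It therefore applies to nonconvex problems, to extremals which are not minimizers, and to penalties without any scaling law. To our knowledge, neither this selection theorem nor the link between the shape of the string and the switching structure has been stated before.

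The results are limited to one constraint of order one and to isolated boundary values of the control. Example 1b shows that independence of the penalty can fail when the boundary control preserves only the level set $g=0$, and not the function $g$ itself.
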